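\documentclass[aps,prl,onecolumn,amsmath,amssymb,amsfonts]{revtex4}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Capacities of Interacting Quantum Wires on a Lattice: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a wire of interacting particles can carry information at a given power $P$.
For ideal channels the rate is proportional to $\sqrt P$, which is Pendry's law.
We treat lattice wires with finitely many states per site and bounded nearest-neighbor couplings.
All energy above the ground state is counted, and the receiver's half may start in any state that is independent of the message.
We prove that the capacity of every such wire is $O(P^{1/3})$.
At low power it is $O(\sqrt P)$ whenever the thermal entropy per site vanishes at least linearly with temperature.
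The cube root is attained: at all sufficiently low powers, the infinite-$U$ Hubbard chain with a critical nearest-neighbor attraction has capacity of exact order $P^{1/3}$.
As $P\to0$, this single wire therefore outperforms any fixed number of ideal channels.
The code writes the message on the spins of a long train of bound states, and works for fermions and hard-core bosons alike.
\end{abstract}
\maketitle

The energy available to a sender limits the information that a quantum system can deliver.
The Holevo bound \cite{Holevo} turns this limit into a question about entropy, and for a one-dimensional channel of free bosons the answer is simple.
At power $P$ the best rate, in nats per unit time and with $\hbar=1$, is
\begin{equation}
\sqrt{\pi P/3},
\label{pendry}
\end{equation}
independently of the dispersion relation \cite{LL,Pendry,CD}.
Free fermions obey the same bound \cite{Pendry}, and using $k$ channels multiplies it by $\sqrt k$.
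Blencowe and Vitelli \cite{BV} gave evidence that it holds for ideal particles of fractional statistics as well.

For massive carriers, Sen(De), Sen, Gromek, Bru{\ss} and Lewenstein \cite{Sen1,Sen2} showed that the capacity under constraints on mean energy and particle number is the grand-canonical entropy.
They used this to compare bosons with fermions, and they studied attractive fermions in a mean field approximation.
Their capacity is a static one: the sender fills a trap, and its contents are handed to the receiver.

In the atomic waveguides that motivated their work, the gas must move the message by its own dynamics.
It is then natural to ask what becomes of (\ref{pendry}) when the particles interact.
Its derivations count independent modes, and so no longer apply.
Bekenstein and Schiffer \cite{BS}, discussing the related bound on information storage, noted that bound states act as new species and might defeat such limits.
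Rigorous bounds on signaling and on entangling rates do cover general local Hamiltonians \cite{BHV,Bravyi,VMV}, but they do not improve at low energy.
We know of no published bound on the capacity of a general interacting wire that vanishes with the power.

In this Letter we find the optimal general law for lattice wires with finitely many states per site and bounded nearest-neighbor couplings.
Their capacity is at most a constant times $P^{1/3}$.
We also bound it in terms of the static capacity of Ref.~\cite{Sen1}.
This proves the square-root law at low power, with a constant depending on the wire, whenever the entropy per site is at most linear in the temperature.
Finally, we exhibit one fixed, translation-invariant wire of attractive spin-$\frac12$ particles that sustains a rate of order $P^{1/3}$ for arbitrarily long times, at every sufficiently small $P$.
Hence no square-root law holds for all interacting wires, even if its constant may depend on the wire.

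Let us make the setting precise.
A \emph{wire} is a chain of sites $x\in\mathbb Z$, each of dimension at most $d$, with Hamiltonian
\[
{\cal H}=\sum_x (g_x+h_x),\qquad \|h_x\|\le J .
\]
The term $h_x$ acts on the sites $x-1$ and $x$.
The on-site term $g_x$ is arbitrary, so it may contain a trap, an interaction, and a chemical potential that accounts for the particle number.
The class includes bosons with bounded site occupation, and fermions through the Jordan--Wigner transformation.
Couplings of finite range are included by grouping sites.
We put $\kappa=\max(2,\ln d)$.

The sender (Alice) holds the sites $x\le0$, and the receiver (Bob) holds $x\ge1$.
They may use any finite segment containing the sites $0$ and $1$, however long.
From now on ${\cal H}$ is the sum of the terms inside that segment, and $E_0$ is its lowest eigenvalue.
A message $m$, of probability $p_m$, is encoded in a state $\varrho_m$ whose marginal on Bob's sites is \emph{independent of $m$}.
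The wire evolves under ${\cal H}$ for a time $T$.
Meanwhile Alice may apply finitely many operations to her sites and to private ancillas.
At time $T$, Bob measures his sites.
Writing $\bar\varrho=\sum_mp_m\varrho_m$ and $W(\varrho)=\tr({\cal H}\varrho)-E_0$, we impose
\begin{equation}
W(\bar\varrho(t))\le E=PT\qquad(0\le t\le T).
\label{cost}
\end{equation}
Any excitation initially on Bob's side is thus paid for.
The capacity ${\cal C}(P)$ is the supremum of the rates $R$ at which $\lfloor e^{RT}\rfloor$ equiprobable messages can be sent under (\ref{cost}), with an error probability that tends to zero as $T\to\infty$.

\emph{Entropy currents cost energy.}
Let $\varrho$ be any state of the segment.
Let $\sigma_x$ be its marginal on the sites $\ge x$, and let $S_x$ be the von Neumann entropy of $\sigma_x$.
We first show that evolution under ${\cal H}$ obeys
\begin{equation}
\sum_x\,[S_x(t)-S_x(0)]^2\le 30\,\kappa^2J\,W(\varrho)\,t^2 .
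\label{current}
\end{equation}
The idea comes from Bloch's theorem \cite{Bohm,KS}: a state that carries a current can be twisted so as to lower its energy.
For an entropy current, the twist is generated by $\ln\sigma_x$.

By continuity we may assume that $\varrho$ has full rank.
For each bond of the segment, consider the entire function
\[
F_x(z)=\tr\big(h_x\,\sigma_x^{z}\varrho\,\sigma_x^{-z}\big).
\]
Only the term $h_x$ changes $S_x$, and
\[
\dot S_x=i\tr\big([h_x,\varrho]\ln\sigma_x\big)=-\frac{d}{d\theta}F_x(i\theta)\Big|_{\theta=0}.
\]
In $F_x$ we may replace $\varrho$ by $\omega=\sigma_{x-1}$.
Let $\sigma=\openone\otimes\sigma_x$, acting on the same sites as $\omega$.
Then $\tr\sigma\le d$.
Averaging $\omega$ over the Weyl unitaries of the site $x-1$ shows that $\omega\le d\,\sigma$.
For $a=\re z\in[0,\frac12]$, operator monotonicity of the power $2a$ and H\"older's inequality give, respectively,
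\[
\|\omega^{z}\sigma^{-z}\|\le d^{a},\qquad \|\sigma^{z}\omega^{1-z}\|_1\le d^{a}.
\]
Hence $\|\sigma^z\omega\sigma^{-z}\|_1\le d^{2a}$.
Taking adjoints covers negative $a$, so $|F_x(z)|\le Jd^{2|\re z|}$ for $|\re z|\le\frac12$.
(At first order this reproduces the known bound on entangling rates \cite{VMV}, up to the constant.)
Cauchy's estimate on circles of radius $1/\kappa$ gives
$|F_x''(i\theta)|\le 2e^2\kappa^2J<15\kappa^2J$ for all real $\theta$.
With $\theta_x=\dot S_x/(15\kappa^2J)$, it follows that
\begin{equation}
F_x(i\theta_x)-F_x(0)\le-\frac{\dot S_x^2}{30\kappa^2J}.
\label{gain}
\end{equation}

These gains can be collected at all the bonds together.
Apply the unitaries $U_x=\sigma_x^{i\theta_x}$ one after another, in order of increasing $x$.
Each $U_x$ commutes with $\sigma_x$.
By induction, the marginal on the sites $\ge x-1$ is therefore still $\sigma_{x-1}$ when $U_x$ is about to act.
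So $U_x$ changes the mean of $h_x$ by exactly the left side of (\ref{gain}).
It changes the mean of no other term of ${\cal H}$, because it preserves the marginals on both sides of its bond.
The final energy is at least $E_0$, whence
\[
\sum_x\dot S_x^2\le30\kappa^2J\,W(\varrho).
\]
Since $W$ is conserved, integration over time gives (\ref{current}).

\emph{Wires with arbitrary interactions.}
Take any code that satisfies (\ref{cost}).
Let
\[
\chi_x=S_x(\bar\varrho)-\sum_mp_mS_x(\varrho_m)
\]
be the Holevo information in the sites $\ge x$ at time $T$, with $\chi_x=0$ beyond the segment.
The information available to Bob is at most $\chi_1$ \cite{Holevo}.
By Fano's inequality, an asymptotic bound on $\chi_1/T$ is thus a bound on ${\cal C}(P)$.

For $x\ge1$, the same expression vanishes at time zero, and Alice's operations do not change $S_x$.
Between her operations, apply (\ref{current}) to $\bar\varrho$ and to each $\varrho_m$.
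The triangle inequality in $\ell^2$, together with
$\sum_mp_m\sqrt{W(\varrho_m)}\le\sqrt{W(\bar\varrho)}\le\sqrt E$, gives
\begin{equation}
\sum_{x\ge1}\chi_x^2\le120\,\kappa^2JET^2 .
\label{profile}
\end{equation}
Now $\chi_x$ is the mutual information between $m$ and the sites $\ge x$, so it does not increase with $x$.
The difference $\chi_1-\chi_{\ell+1}$ is a conditional mutual information between $m$ and the sites $1,\dots,\ell$.
Therefore
\begin{equation}
\chi_1-\chi_{\ell+1}\le2S(\bar\varrho_{[1,\ell]})\le2\kappa\ell .
\label{storage}
\end{equation}
Information that enters Bob's half must thus spread over many sites, and
\[
\sum_{x\ge1}\chi_x^2\ge\int_0^{\chi_1/2\kappa}(\chi_1-2\kappa y)^2\,dy=\frac{\chi_1^3}{6\kappa}.
\]
Comparison with (\ref{profile}) yields $\chi_1\le9\kappa(JET^2)^{1/3}$.

We can do better by estimating the entropy in (\ref{storage}) with the static capacity.
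Let ${\cal H}_\ell$ be the Hamiltonian of the sites $1,\dots,\ell$, shifted so that its lowest eigenvalue is zero.
Put
\[
Z_\ell(\beta)=\tr e^{-\beta{\cal H}_\ell},\qquad
\varphi(\beta)=\limsup_{\ell\to\infty}\frac{\ln Z_\ell(\beta)}{\ell}\ \ge0 .
\]
The number $\ln Z_\ell$ is at most the thermal entropy of these sites at inverse temperature $\beta$, which is their capacity in the sense of Ref.~\cite{Sen1}.

Removing the two bonds at the ends of $[1,\ell]$ changes the mean energy by at most $2J$, and it changes $E_0$ by at most $2J$.
Hence $\tr({\cal H}_\ell\bar\varrho)\le E+4J$.
The Gibbs variational principle then gives
$S(\bar\varrho_{[1,\ell]})\le\beta(E+4J)+\ln Z_\ell$.
Moreover $\ell\chi_{\ell+1}^2\le\sum_{x\ge1}\chi_x^2$.
From (\ref{profile}) and (\ref{storage}) we obtain
\[
\chi_1\le\Big(\frac{120\kappa^2JET^2}{\ell}\Big)^{1/2}+2\beta(E+4J)+2\max_{\ell'\le\ell}\ln Z_{\ell'}(\beta),
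\]
where the maximum covers segments that end before the site $\ell$.
Set $E=PT$ and $\ell=\lceil uT\rceil$ with $u>0$, and let $T\to\infty$.
The result is
\[
{\cal C}(P)\le(120\kappa^2JP/u)^{1/2}+2\beta P+2u\,\varphi(\beta).
\]
The infimum over $u$ is $2\beta P+3(60\kappa^2JP\varphi)^{1/3}$.
If $\varphi(\beta)\le\gamma/\beta$, we may further choose $\beta=(8\kappa^2J\gamma)^{1/4}P^{-1/2}$.
This proves

\textbf{Theorem 1.}
\emph{For every wire with site dimension at most $d$ and nearest-neighbor couplings of norm at most $J$, and for all $P,\beta>0$,}
\begin{align}
{\cal C}(P)&\le9\kappa\,(JP)^{1/3},\label{cube}\\
{\cal C}(P)&\le2\beta P+12\,[\kappa^2JP\,\varphi(\beta)]^{1/3}.\label{thermo}
\end{align}
\emph{If $\varphi(\beta)\le\gamma/\beta$ for some $\gamma>0$ and all large $\beta$, then for all sufficiently small $P$,}
\begin{equation}
{\cal C}(P)\le14\,(\kappa^2J\gamma)^{1/4}\sqrt P .
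\label{root}
\end{equation}

The hypothesis of (\ref{root}) holds whenever the entropy per site is at most linear in the temperature.
This is so for a partially filled band of free fermions with nonzero Fermi velocities, and it is the expected behavior of Luttinger liquids.
No assumption about quasiparticles or integrability is needed.
Letting $P\to0$ and then $\beta\to\infty$ in (\ref{thermo}) shows also that ${\cal C}(P)=o(P^{1/3})$ whenever $\varphi(\beta)\to0$.
A wire that attains the cube root must therefore have a residual entropy at zero temperature.

\emph{Attractive particles beat the square-root law.}
Consider spin-$\frac12$ fermions with double occupancy forbidden, so that $d=3$.
Take $g_x=0$ and
\begin{equation}
h_x=\frac J2\Big[n_{x-1}+n_x-2n_{x-1}n_x-\sum_{\alpha=\uparrow,\downarrow}\big(c^\dagger_{x-1,\alpha}c_{x,\alpha}+\mathrm{h.c.}\big)\Big].
\label{model}
\end{equation}
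This is the infinite-$U$ Hubbard chain, with a nearest-neighbor attraction at the threshold of phase separation.
The term $h_x$ is $J$ times the projector onto the span of the vectors $|\alpha,0\rangle-|0,\alpha\rangle$.
Hence $\|h_x\|=J$ and $E_0=0$.

The particles cannot pass each other, so the sequence of their spins is conserved, as in Ref.~\cite{OS}.
A state of $K$ particles can thus be taken to be a spin word times a wave function of the positions $x_1<\dots<x_K$.
Choose units with $J=2$, and work for the moment on the infinite chain.
The wave function then evolves under the ferromagnetic Heisenberg Hamiltonian
\[
H=\sum_x(1-\tau_{x-1,x}),
\]
where $\tau$ exchanges the occupations of two sites.
Hard-core bosons with two internal states lead to the same description.

The plan is as follows.
A bound state of $N$ particles has length of order $N$, and its energy and velocity are of order $1/N$.
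Its spins hold $N$ bits.
A dense train of such states should then carry information at a rate of order $1/N$, with a power of order $1/N^3$.
To keep this up as $T\to\infty$, we need a number $M\propto T$ of bound states, which collide throughout the transmission.
Scattering theory at a fixed particle number \cite{BT} does not give the required uniformity in $M$.
We shall construct an exact solution in which the probability that a quarter of the particles lag behind is exponentially small in $M^2$.
On that scale, rough estimates suffice.

\emph{Bound states on a half-line.}
Let $\xi(v)=1+1/v$.
For complex roots $v_1,\dots,v_K$, define the Bethe function
\begin{equation}
\Psi_v(x)=\sum_{\pi\in S_K}\ \prod_{a<b}\xi(v_{\pi a}-v_{\pi b})\ \prod_a\frac{\xi(v_{\pi a})^{x_a}}{v_{\pi a}+1}.
\label{bethe}
\end{equation}
We use two standard facts, both identities between rational functions of the roots.
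The first is Bethe's solution \cite{Bethe}: at each configuration,
\[
H\Psi_v=-\sum_a\frac1{v_a(v_a+1)}\,\Psi_v .
\]
The second is its algebraic form \cite{KBI}.
Introduce an auxiliary site $*$, with empty and occupied states $|0\rangle$ and $|1\rangle$, and put
\[
R_x(v)=\frac{v+\tau_{*x}}{v+1},\qquad B(v)=\langle0|R_{-L}(v)\cdots R_0(v)|1\rangle .
\]
Then the restriction of $\Psi_v$ to configurations in $[-L,0]$ equals $B(v_1)\cdots B(v_K)|\mathrm{vac}\rangle$.
We also note a symmetry that can be read from (\ref{bethe}).
If $1-x$ denotes the reflected configuration, then
\begin{equation}
\Psi_v(x)=(-1)^K\,\Psi_{-1-v}(1-x).
\label{reflect}
\end{equation}

A \emph{string} of length $n$ and base $u$ is the set of roots $u,u+1,\dots,u+n-1$.
The $B$ operators of a string can be fused \cite{KRS}, as follows.
Use $n$ auxiliary sites, labeled $a=1,\dots,n$.
For $a<n$ we have $\tau_{ax}\tau_{nx}=\tau_{nx}\tau_{an}$.
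On vectors symmetric in the auxiliary sites, this gives
\[
\Big(u+\sum_{a<n}\tau_{ax}\Big)(u+n-1+\tau_{nx})=(u+n-1)\Big(u+\sum_{a\le n}\tau_{ax}\Big).
\]
Induction on $n$ then yields
\[
B(u)\cdots B(u+n-1)=\langle0\cdots0|{\cal R}_{-L}\cdots{\cal R}_0|1\cdots1\rangle,\qquad
{\cal R}_x=\frac{u+\sum_{a}\tau_{ax}}{u+n}.
\]
The Hermitian operator $\sum_a\tau_{ax}$ preserves the symmetric subspace, where its eigenvalues are $n$ and $-1$.
So ${\cal R}_x$ is a contraction there when $|u-1|\le|u+n|$.
Letting $L\to\infty$ and using (\ref{reflect}), we obtain two bounds for any set of roots that is a union of strings.

(L) The restriction of $\Psi$ to $x\le0$ has norm at most one if every string has $\re u\ge(1-n)/2$.
As functions of the bases, its components are holomorphic and bounded away from the points $u=-n$.

(R) The restriction of $\Psi$ to $x\ge1$ has norm at most one if every string has $\re u\le-(n+1)/2$.
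Its components are holomorphic and bounded away from the points $u=0$.

\emph{A train of bound states.}
Let $\delta\le\frac14$ be a small positive absolute constant, to be fixed below.
Let $N\ge2\delta^{-3/2}$ be odd, and put $K=MN$.
We write $\Psi_w$ for the Bethe function of $M$ strings of length $N$ with bases
\[
u_j=-\tfrac N2(1+iw_j),\qquad j=1,\dots,M .
\]
The momentum $p$ and energy $\varepsilon$ of one string are given by
\[
e^{ip}=\frac{u+N}{u}=\frac{w+i}{w-i},\qquad
\varepsilon(w)=\frac4{N(1+w^2)}=\frac2N(1-\cos p).
\]
Its velocity $d\varepsilon/dp=4w/[N(1+w^2)]$ is strictly increasing for $0<w<1$.
Define
\begin{gather}
D(\Delta)=\Big(\frac\Delta N\Big)^{N}\prod_{b=1-N}^{N-1}\frac{\Delta+b}N,\qquad
G(w)=\prod_{j\ne k}D(u_j-u_k)\,\prod_je^{-K(w_j-1)^2/\delta^2},\nonumber\\
\psi_t(x)=\int_{\mathbb R^M}G(w)\,e^{-it\sum_j\varepsilon(w_j)}\,\Psi_w(x)\,dw .
\label{packet}
\end{gather}
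The polynomial $D$ is there to cancel poles.
For real $w$ we have $G(w)\ge0$, and the map $v\mapsto-1-v$ sends the set of roots to its complex conjugate.
So (\ref{reflect}) gives
\begin{equation}
|\psi_{-t}(x)|=|\psi_t(1-x)| .
\label{reverse}
\end{equation}

Consider a configuration with exactly $r$ particles on Alice's side.
Group the terms of (\ref{bethe}) according to which roots are assigned to those particles.
Since $\xi(-1)=0$, a term survives only if the roots of each string occur in decreasing order from left to right.
Alice's side therefore receives the top $n_j$ roots of the string $j$, for some $0\le n_j\le N$.
The factors that join the two sides telescope, and
\begin{gather}
\Psi_w=\sum_{n_1+\dots+n_M=r}\ \prod_j\binom N{n_j}\prod_{j\ne k}X_{n_jn_k}(u_j-u_k)\ \Psi^{\rm L}_n\otimes\Psi^{\rm R}_n,
\label{split}\\
X_{nn'}(\Delta)=\prod_{a=N-n}^{N-1}\frac{\Delta+a+1}{\Delta+a+1-N+n'} .\nonumber
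\end{gather}
Here $\Psi^{\rm L}_n$ is the Bethe function on $x\le0$ whose strings have lengths $n_j$ and bases $u_j+N-n_j$.
Likewise $\Psi^{\rm R}_n$ is the one on $x\ge1$ whose strings have lengths $N-n_j$ and bases $u_j$.

If $n'=N$, then $X_{nn'}=1$.
Otherwise its denominators are distinct factors $\Delta+b$ with $|b|<N$, all of which occur in $D$.
In both cases $DX_{nn'}$ is a product of $3N-1$ factors $(\Delta+b)/N$ with $|b|\le N$, so its modulus is at most $e^{3|\Delta|}$.
For all complex $w$, we thus have
\begin{equation}
\Big|\prod_{j\ne k}(DX_{n_jn_k})(u_j-u_k)\Big|\le\exp\Big(3K\sum_j|w_j-1|\Big).
\label{poly}
\end{equation}

Insert (\ref{split}) in (\ref{packet}).
At a fixed configuration, each term is holomorphic for $|\im w_j|<1$, and it has Gaussian decay in every narrower strip.
We may therefore move the contours, separately in each term, to $\im w_j=\eta(n_j)$, where
\[
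\eta(0)=-\frac1N,\qquad \eta(n)=\frac{\delta(n-1)}N\quad(1\le n\le N).
\]
The condition in (L) reads $N\eta\ge1+n-N$, and is needed for $n\ge1$.
The condition in (R) reads $N\eta\le n-1$, and is needed for $n<N$.
Both hold, since $\delta(N-1)\ge1$.
Hence $\|\Psi^{\rm L}_n\otimes\Psi^{\rm R}_n\|\le1$ on the new contours.
Note also that $|\eta(n)|\le\delta$ and $\eta(n)\ge(\delta n-1)/N$.

It follows at once that $\psi_t$ is square summable.
The operator $H$ is bounded on the $K$-particle sector, and under the integral it acts as multiplication by $\sum_j\varepsilon(w_j)$.
Thus $\psi_t=e^{-itH}\psi_0$.
On the new contours $|\varepsilon|\le5/N$, so $\|H^k\psi_0\|\le{\rm const}\cdot(5M/N)^k$ for all $k$.
Consequently,
\begin{equation}
\text{the energy of $\psi_0$ is supported in }[0,\,5M/N].
\label{energy}
\end{equation}

We now estimate the part of the train that lags behind.
Take
\begin{equation}
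t=\tfrac12\lambda KN,\qquad \delta^{-3/2}\le\lambda\le2\delta^{-3/2}.
\label{time}
\end{equation}
Then $t\varepsilon(w)=\lambda Kq(w)$, where $q(w)=2/(1+w^2)$ and $q'(1)=-1$.
Let $c_0$ be the supremum of $|q''|$ on $|\im w|\le\frac12$.
For $w=1+\delta s+i\eta$, with $s$ real and $|\eta|\le\delta$, integration of $q'$ in the imaginary direction gives
\[
\im q(w)\le-\eta+c_0\delta^2(|s|+1).
\]
Require that $3\delta+2c_0\delta^{1/2}\le\frac12$.
For one variable $w$, the bound (\ref{poly}), the Gaussian and the time factor together are then at most
\[
\exp K\big[-\lambda\eta+1-s^2+\tfrac12(|s|+1)\big]\le\exp K\big[-\lambda\eta+2-\tfrac12s^2\big].
\]
The integral of this along the contour is at most $e^{K(2-\lambda\eta)}$.
Since $\lambda\le N$, we have
\[
\lambda\sum_j\eta(n_j)\ge\frac{\lambda(\delta r-M)}N\ge M\Big(\delta^{-1/2}\frac rK-1\Big).
\]
The product of the binomial coefficients is at most $2^K$, and there are $(N+1)^M$ choices of the $n_j$ in all.
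Let $\Pi$ project onto the configurations with at least $K/4$ particles on Alice's side.
We conclude that
\begin{equation}
\|\Pi\psi_t\|\le(N+1)^M\,2^K\exp\big[KM\big(3-\tfrac14\delta^{-1/2}\big)\big].
\label{upper}
\end{equation}

\emph{The norm of the train.}
To use (\ref{upper}), we need a lower bound on $\|\psi_0\|$.
The norm is conserved, so we may estimate it as $t\to\infty$, with $M$, $N$ and $\delta$ fixed.
We keep only the configurations that consist of $M$ full blocks $\{y_l+1,\dots,y_l+N\}$, with $y_1<\dots<y_M$.
Let $\Lambda$ be the smallest gap between the blocks.

Return to the sum (\ref{bethe}), with $w$ real.
As $N$ is odd, the roots have half-integer real parts and stay away from $0$ and $-1$.
Each term has a pole of order at most $N$ at $w_j=w_k$, and $G$ cancels it.
Its dependence on the positions is
\[
e^{ix_K\sum_jp_j}\prod_{a<K}\big[\xi(v_{\pi1})\cdots\xi(v_{\pi a})\big]^{-(x_{a+1}-x_a)} .
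\]
If the first $a$ particles carry $n_j$ roots of the string $j$, the square bracket equals $\prod_j(u_j+N)/(u_j+N-n_j)$.
Moreover,
\[
\Big|\frac{u+N-n}{u+N}\Big|^2=1-\frac{4n(N-n)}{N^2(1+w^2)} .
\]
Thus the position factor has modulus at most one.
If the string $j$ is divided by a gap between blocks, the modulus is at most $\exp[-\Lambda/(N(1+w_j^2))]$.
After integration against the Gaussians, all such terms are smaller than any inverse power of $\Lambda$, uniformly in $t$ and in the configuration.

In the other terms, each block carries one whole string.
There are $M!$ of them, and their integrals agree because $G$ is symmetric.
The factors inside the block $l$ multiply to $N!\,u_l^{-N}e^{ip_ly_l}$.
Up to the errors just described, $\psi_t$ on these configurations is therefore
\begin{equation}
\int\Phi(w)\,e^{i\sum_l[p_ly_l-t\varepsilon(w_l)]}\,dw,\qquad
\Phi=M!\,G\prod_l\frac{N!}{u_l^N}\prod_{l<l'}X_{N0}(u_l-u_{l'}).
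\label{free}
\end{equation}

Regarded as a function of all $y\in\mathbb Z^M$, (\ref{free}) is a free wave packet.
By Plancherel's theorem, its weight in momentum space is $(2\pi)^M|\Phi|^2\prod_l|dw_l/dp_l|\,dw$.
This is at least $|\Phi|^2dw$, because $|dw/dp|=(1+w^2)/2$.
As for any free packet, the distribution of $y/t$ converges weakly to that of the velocities under this weight.
This follows by taking the limit of the characteristic function.

Let $Q$ be the box defined by
\[
(2j-2)\frac{\delta}{2M}\le w_j-(1-\delta)\le(2j-1)\frac{\delta}{2M},\qquad j=1,\dots,M .
\]
On $Q$ the velocities are strictly ordered.
They lie in a bounded open set $O$ on which consecutive coordinates increase by at least a fixed positive amount.
The points with $y/t\in O$ number at most a constant times $t^M$, and for them $\Lambda$ grows linearly in $t$.
The errors on these points therefore tend to zero in $\ell^2$.
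Weak convergence now gives
\[
\|\psi_0\|^2\ge\int_Q|\Phi|^2\,dw .
\]

It remains to bound $\Phi$ on $Q$.
For imaginary $\Delta$, we have $|X_{N0}(\Delta)|=|\Delta+N|/|\Delta|\ge1$ and $|\Delta+b|\ge|\Delta|$.
On $Q$ we have $|w_j-w_k|\ge|j-k|\delta/2M$, and so
\[
|D(u_j-u_k)|\ge\Big(\frac{|j-k|\,\delta}{4M}\Big)^{3N}.
\]
The product of the Gaussians is at least $e^{-KM}$, and $\sum_{j\ne k}\ln(M/|j-k|)\le2M^2$.
Hence $G\ge\exp\{-KM[7+3\ln(4/\delta)]\}$ on $Q$.
For fixed $N$ and $\delta$, the volume of $Q$ and the factors $N!/u_l^N$ cost only $e^{-O(M\ln M)}$.
Thus, for all large $M$,
\begin{equation}
\|\psi_0\|\ge\exp\{-KM[8+3\ln(4/\delta)]\}.
\label{lower}
\end{equation}

The gain in (\ref{upper}) grows as $\delta^{-1/2}$, whereas the loss in (\ref{lower}) grows only as $\ln(1/\delta)$.
We fix $\delta$ so small that, in addition to the earlier conditions, $\frac14\delta^{-1/2}\ge13+3\ln(4/\delta)$.
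This choice does not depend on $N$.
For every admissible $N$, all large $M$, and every $t$ as in (\ref{time}), we then have
\begin{equation}
\|\Pi\psi_t\|\le e^{-KM}\|\psi_t\| .
\label{lag}
\end{equation}

\emph{Writing the message on the train.}
Given a small $P$, let $N$ be the least odd integer with $N^3\ge6\delta^{3/2}/P$.
It satisfies $N\ge2\delta^{-3/2}$ when $P$ is below an absolute constant.
For large $T$, put $M=\lfloor\delta^{3/2}T/N^2\rfloor$.
Then $t=T/2$ is of the form (\ref{time}).

Start from $\psi_{-T/2}$, project it onto the configurations with fewer than $K/4$ particles on Bob's side, and normalize.
By (\ref{reverse}) and (\ref{lag}), the projection changes the normalized vector by $O(e^{-KM})$.
Next, restrict the vector and the Hamiltonian to a finite segment, and normalize again.
The restricted Hamiltonians are bounded by $4K$ on this sector, and they converge strongly to $H$.
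For a long enough segment, the energy and the evolution up to time $T$ thus change as little as we wish.
By (\ref{energy}), the mean energy for large $T$ is at most
\[
6M/N\le6\delta^{3/2}T/N^3\le PT .
\]

Alice sets the first $\lceil K/4\rceil$ and the last $\lceil K/4\rceil$ spins of the word to $\uparrow$.
She writes her message on the remaining spins, of which there are at least $K/2-2$, and does nothing further.
Initially all the message spins are on her side, so Bob's marginal is independent of the message.
At time $T$, by (\ref{lag}), fewer than $K/4$ particles remain with Alice, with probability tending to one.
Bob then holds every message spin, and he reads them by counting particles from the right.
The rate tends to $\delta^{3/2}\ln2/(2N)$, which is at least a constant times $P^{1/3}$.
Restoring $J$, and using (\ref{cube}) with $\kappa=2$, we arrive at

\textbf{Theorem 2.}
\emph{There are absolute constants $c,P_0>0$ such that the wire (\ref{model}), for fermions or for hard-core bosons, satisfies}
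\[
c\,(JP)^{1/3}\le{\cal C}(P)\le18\,(JP)^{1/3}\qquad\text{\emph{for all }}0<P\le P_0J^2 .
\]

The exponent in (\ref{cube}) is therefore optimal.
Since the motion does not depend on the spins, the same code carries qubits at the same rate.
The residual entropy demanded by Theorem 1 is that of the spin word, which costs no energy.

Some limits of these results should be kept in mind.
The code starts with fewer than a quarter of its particles on Bob's side, and we have not shown that his side can be taken exactly empty.
Those particles carry no information, and their energy is counted.
The same freedom is allowed in (\ref{root}), so it does not by itself defeat the square-root law.
The constants have not been optimized, and (\ref{root}) recovers the exponent of (\ref{pendry}) but not its coefficient.
Theorem 2 uses the integrability of (\ref{model}), and we claim no stability under perturbations.
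Continuum gases and unbounded site occupations are not covered.

The cube-root bound does extend to a wire at any temperature $1/\beta$.
In (\ref{cost}), replace $W(\bar\varrho)$ by the mean over the messages of the excess free energy
\[
W_\beta(\varrho)=\tr({\cal H}\varrho)-\beta^{-1}S(\varrho)+\beta^{-1}\ln\tr e^{-\beta{\cal H}} .
\]
This function is nonnegative, convex and conserved by the evolution.
A unitary preserves the entropy, so it cannot lower the energy by more than $W_\beta$.
These are the only properties of $W$ used in the proof of (\ref{cube}), which therefore holds unchanged.

In summary, the capacity of a lattice wire with finite site dimension and bounded nearest-neighbor couplings is at most a constant times the cube root of the power.
An attractive Hubbard chain reaches this order at all sufficiently low powers.
Pendry's exponent survives as a low-power upper bound for every such wire whose entropy per site is at most linear in the temperature.
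For ideal carriers in a wire, the choice between bosons and fermions affects only the coefficient of the law.
Interactions can change its exponent.

\end{document}
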